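# Budgeted Ordered Local Momentum for Accelerated Asynchronous Distributed Learning under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered local momentum (OrLoMo) combines Polyak's momentum, local updates and asynchronous aggregation. Its existing guarantee is no better with momentum than without it, and Polyak's momentum itself cannot accelerate on general smooth strongly convex problems. We ask whether OrLoMo can, and find that the answer depends on its global learning rate. We propose **bu**dgeted OrLoMo (BuOrLoMo), which keeps the update rules of OrLoMo and draws the global learning rate from a cumulative budget. With $K$ workers, three local iterations and condition number $\kappa$, BuOrLoMo reaches accuracy $\epsilon$ in $\mathcal O\big((K\sqrt\kappa+\frac{\sigma^2}{\mu\epsilon})\log\frac1\epsilon\big)$ global iterations under arbitrary delays. In contrast, a fixed rule that penalizes large delays prevents acceleration, even on scalar quadratics. For the original rule of OrLoMo the transition is exact: it accelerates when all delays are at most $2K$, and no tuning accelerates once a delay of $2K+1$ is allowed.

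## Introduction

The classical reason for using momentum is acceleration. On smooth strongly convex problems, Nesterov's method improves the iteration complexity from order $\kappa$ to order $\sqrt\kappa$ (Nesterov 2018). Momentum SGD (MSGD) uses Polyak's momentum instead (Polyak 1964). It achieves this improvement on quadratics, but not on the whole class (Goujaud, Taylor, and Dieuleveut 2023).

Delays make acceleration harder. Under a fixed delay $\tau\ge1$, both classical methods lose the $\sqrt\kappa$ rate even on quadratics (Gürbüzbalaban et al. 2026). There are two kinds of remedy. The first runs a serial accelerated method on asynchronously collected mini-batches (Tyurin and Richtárik 2023; Attia, Gaash, and Koren 2024). It tolerates arbitrary delays, but freezes the query point during each batch and never applies a stale gradient. The second applies stale gradients and modifies the extrapolation. Fang, Huang, and Lin (2018) obtain $\mathcal O(\tau^2\sqrt\kappa\log\frac1\epsilon)$ iterations for delays at most $\tau$. DREAM (Gürbüzbalaban et al. 2026) obtains order $\tau\sqrt\kappa$ up to logarithms, for a fixed delay, exact gradients and sufficiently large $\kappa$. Neither guarantee covers arbitrary delays.

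Ordered momentum (Shi, Yang, and Li 2024) weights a stale gradient by the time at which it was requested. OrLoMo (Shi, Wang, and Li 2026) extends it to workers that run $S$ MSGD steps locally. The guarantees for these methods under arbitrary delays are non-convex rates that do not improve with momentum. The convex rate of the related method of Dahan et al. (2026) is not accelerated either. To our knowledge, whether OrLoMo can accelerate has not been studied.

This paper answers that question. We make three contributions:

- We propose BuOrLoMo, which adds one scalar to the server's state. For $S\ge3$, it attains the accelerated rate on all smooth strongly convex problems under arbitrary delays, with linear speedup in the noise term.
- We prove that OrLoMo with a constant global learning rate accelerates if $KS\ge3$ and the delays are $\mathcal O(K)$. This method applies every stale update. Unlike the guarantee for DREAM, ours covers varying delays, stochastic gradients and every $\kappa$.
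- We prove that delay penalties force the local learning rate to be $\mathcal O((1-\beta)^2/L)$, where $\beta$ is the momentum coefficient, and that this excludes acceleration.

## Preliminary

This section states the problem and recalls MSGD and OrLoMo.

### Problem Formulation

One server and $K$ workers minimize $F(\mathbf w)=\mathbb E_{\xi}f(\mathbf w;\xi)$ over $\mathbb R^d$. At global iteration $t\ge0$, the server hears from worker $k_t$ and returns $\mathbf w_{t+1}$ to it. The *schedule* $(k_t)_{t\ge0}$ is any sequence fixed independently of the samples. In particular, a worker may stop responding. The *round-robin* schedule is $k_t=t\bmod K$.

### Momentum SGD

MSGD iterates $\mathbf u\leftarrow\beta\mathbf u+\gamma\mathbf g$ and $\mathbf w\leftarrow\mathbf w-\mathbf u$, where $\mathbf g$ is a stochastic gradient, $\gamma>0$ and $\beta\in[0,1)$. We write
$$\delta=1-\beta,\qquad \psi(x)=\frac{1-\beta^x}{\delta},\qquad\text{so that}\quad \psi(x+y)=\psi(x)+\beta^x\psi(y).\tag{1}$$

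### Ordered Local Momentum

A *job* with index $j$ consists of $S$ MSGD steps started from $\mathbf w_j$ with zero momentum. There are $K$ jobs with index $0$ and one with each index $j\ge1$. A job with stochastic gradients $\mathbf g_0,\dots,\mathbf g_{S-1}$ returns
$$\Delta\mathbf u=\gamma\sum_{s=0}^{S-1}\beta^{S-1-s}\mathbf g_s,\qquad \Delta\mathbf w=\gamma\sum_{s=0}^{S-1}\psi(S-s)\mathbf g_s.$$
Its *group* is $\lceil j/K\rceil$. We call it a *boundary* job if $j\ge1$ and $K\mid(j-1)$, and *regular* otherwise.

Let $j_t$ be the index of the job received at iteration $t$. Its delay is $\tau_t=t-j_t$, and we put $n_t=\lceil t/K\rceil-\lceil j_t/K\rceil$. The server starts with $\mathbf u_0=\mathbf 0$. If $K\mid(t-1)$, it takes the *momentum step* $\mathbf w_{t+\frac12}=\mathbf w_t-\beta\mathbf u_t$, $\mathbf u_{t+\frac12}=\beta\mathbf u_t$. Otherwise the half step changes nothing. Then
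$$\mathbf u_{t+1}=\mathbf u_{t+\frac12}+\eta_t\beta^{n_t}\Delta\mathbf u,\qquad
\mathbf w_{t+1}=\mathbf w_{t+\frac12}-\eta_t\big(\Delta\mathbf w+\beta\psi(n_t)\Delta\mathbf u\big).\tag{2}$$
Shi, Wang, and Li (2026) analyze this method under the condition $16LS\gamma\le(1-\beta)^2$, with
$$\eta_t=1/K\ \text{ if }\tau_t\le2K,\qquad \eta_t=1/\tau_t\ \text{ if }\tau_t>2K.\tag{3}$$

## Methodology

We first describe BuOrLoMo, then analyze it, and finally show why delay penalties fail.

### BuOrLoMo

The server takes one momentum step every $K$ iterations. Under (3), the total learning rate spent per momentum step depends on the schedule, and varying it can pump energy into the iterates. BuOrLoMo keeps the cumulative learning rate in step with the momentum.

> **Algorithm 1: BuOrLoMo** (workers are as in OrLoMo)
>
> **Input:** $K\ge2$, $S$, $\gamma$, $\beta$, scale $\nu\ge1$.
>
> **Initialization:** $\mathbf u_0=\mathbf 0$, $\Omega_0=0$. Send $\mathbf w_0$ to all workers.
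>
> **For** $t=0,\dots,T-1$:
> 1. Receive a job with index $j_t$ from worker $k_t$.
> 2. If it is a boundary job, set $\omega=0$. Otherwise set
> $$\omega=\min\Big\{\frac2{K-1},\ \max\big\{0,\ \lceil j_t/K\rceil+1-\Omega_t\big\}\Big\}.$$
> 3. Set $\eta_t=\nu\omega$ and $\Omega_{t+1}=\Omega_t+\omega$.
> 4. Perform the OrLoMo server update and send $\mathbf w_{t+1}$ to worker $k_t$.

Each group thus brings one unit of budget, and later groups may spend what is left. For example, let $K=5$. Under round robin, jobs 2 and 3 share the budget of group 1, and both have delay 4. If jobs 3, 4 and 5 are held up instead, job 2 spends half a unit. Jobs 7, 8 and 9 then spend the other half together with the unit of group 2.

### Convergence Analysis

All proofs are in the appendix.

**Assumption 1.** Samples are independent, $\mathbb E_\xi\nabla f(\mathbf w;\xi)=\nabla F(\mathbf w)$, and $\mathbb E_\xi\|\nabla f(\mathbf w;\xi)-\nabla F(\mathbf w)\|^2\le\sigma^2$ for all $\mathbf w$.

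**Assumption 2.** $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz.

Let $\mathbf w^*$ be the minimizer, $F^*=F(\mathbf w^*)$, $\Delta_0=F(\mathbf w_0)-F^*$ and $\kappa=L/\mu$. We treat two settings together, both with $\nu\ge1$:

- **Setting A:** BuOrLoMo with $K\ge2$, $S\ge3$ and an arbitrary schedule. Here we put $q=2$.
- **Setting B:** OrLoMo with $\eta_t\equiv\nu/K$ and $KS\ge3$, where every job is received with delay at most $qK$ for an integer $q\ge1$.

Constants $c,C>0$ depend only on $q$. The constant $c$ is sufficiently small, and $C$ is independent of $c$ and may change between lines. With $h=\nu S\gamma$, we require
$$LSh\le c,\qquad S\delta\le c,\qquad \delta^2\le h\mu.\tag{4}$$

Firstly, we define the *epoch* of index $j$ as $e(j)=\max\{0,\lceil(j-1)/K\rceil\}$. The *weight* of a job is $\eta_t/\nu$ if it is received at iteration $t$, and $0$ if it is never received. Let $a_r$ be the total weight of the jobs of epoch $r$.

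We label individual stochastic gradients by $i$. If $\mathbf g_i$ is computed at the point $\mathbf y_i$ in local step $s$ of a job with index $j$, put
$$r_i=e(j),\qquad\omega_i=\frac{\text{weight of the job}}S,\qquad b_i=S-s-\mathbb 1(\text{boundary job}),\qquad\bar{\mathbf g}_i=\nabla F(\mathbf y_i).$$

**Lemma 1.** *Let $\mathcal A_t$ contain the gradients received before iteration $t$. Then*
$$\mathbf w_t=\mathbf w_0-h\sum_{i\in\mathcal A_t}\omega_i\,\psi\big(b_i+e(t)-r_i\big)\mathbf g_i.$$

**Lemma 2.** *In both settings:*

1. *Every job has weight at most $4/K$, and every job of positive weight has delay at most $qK$.*
2. *There are numbers $\rho_r\in[0,1]$ with $\rho_{r+1}=\rho_r+1-a_r$. In particular, $a_r\le2$.*
3. *For every $r$, $\ \sum_{r_i=r}\omega_i\,(b_i-\rho_{r+1}-a_r/2)\ge a_rS/12$.*

Secondly, we introduce auxiliary variables:
$$\begin{aligned}
\mathbf p_r&=\mathbf w_0-h\sum_{r_i<r}\omega_i\,\psi(b_i+r-r_i)\,\mathbf g_i,\\
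\mathbf x_r&=\mathbf w_0-h\sum_{r_i<r}\omega_i\,\psi(b_i+r-r_i-1-\rho_r)\,\mathbf g_i,\\
\mathbf v_r&=-h\sum_{r_i<r}\omega_i\,\beta^{\,b_i+r-r_i-1-\rho_r}\,\mathbf g_i.
\end{aligned}$$
The point $\mathbf p_r$ is a delay-free virtual iterate, as in Mishchenko et al. (2022). The point $\mathbf x_r$ undoes $1+\rho_r$ momentum steps, generally a fractional number. Its clock therefore advances by the weight actually spent.

**Lemma 3.** *Let $c_i=\psi(b_i-\rho_{r+1})$, $\mathbf m_r=\sum_{r_i=r}\omega_i\mathbf g_i$ and $\mathbf n_r=h\sum_{r_i=r}\omega_ic_i\mathbf g_i$. Then*
$$\mathbf p_r=\mathbf x_r+\psi(1+\rho_r)\mathbf v_r,\qquad
\mathbf x_{r+1}=\mathbf x_r+\psi(a_r)\mathbf v_r-\mathbf n_r,\qquad
\mathbf v_{r+1}=\beta^{a_r}\mathbf v_r-h\mathbf m_r+\delta\mathbf n_r.$$

If $a_r=b_i=1$, $\rho_r=0$ and $\mathbf y_i=\mathbf p_r$, this recursion is Nesterov's method.

Then, we set $\zeta^2=\sigma^2/(KS)$, $\mathbf z_r=\mathbf v_r+\frac\delta2(\mathbf x_r-\mathbf w^*)$ and
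$$H_r=\sum_{r_i=r}\omega_i\mathbb E\|\bar{\mathbf g}_i\|^2,\qquad
D_r=\sum_{r_i=r}\omega_i\mathbb E\|\mathbf y_i-\mathbf p_r\|^2,\qquad
\Phi_r=\mathbb E\Big[F(\mathbf x_r)-F^*+\frac{\|\mathbf z_r\|^2}{2h}\Big],$$
with $H_r=0$ for $r<0$. The potential $\Phi_r$ has the usual form for accelerated methods (Wilson, Recht, and Jordan 2021).

**Lemma 4.** *Let $U_r=h^2S^2\big(\zeta^2+\sum_{r'=r-q}^rH_{r'}\big)$. With Assumption 1,*
$$\mathbb E\|\mathbf w_t-\mathbf p_{e(t)}\|^2\le CU_{e(t)},\qquad D_r\le CU_r+Ch^2S\sigma^2/\nu^2.$$

**Lemma 5.** *With Assumptions 1 and 2 and condition (4),*
$$\Phi_{r+1}\le\Big(1-\frac{\delta a_r}8\Big)\Phi_r-\frac{hS}{20}H_r+CLD_r+C(h+Lh^2S^2)\zeta^2.$$

**Theorem 1.** *With Assumptions 1 and 2 and condition (4), in both Setting A and Setting B,*
$$\mathbb EF(\mathbf w_T)-F^*\le C\left[e^{-\frac{\delta T}{8K}}\Delta_0+\frac{h\sigma^2}{\delta KS}+\frac{LSh^2\sigma^2}{\delta}\Big(\frac1K+\frac1{\nu^2}\Big)\right].$$

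**Remark 1.** Let $\epsilon\le\Delta_0/2$. If $\sigma=0$, the choice $h=c/(LS)$ and $\delta=\min\{c/S,\sqrt{h\mu}\}$ gives accuracy $\epsilon$ within $\mathcal O\big(K(\sqrt{S\kappa}+S)\log\frac{\Delta_0}\epsilon\big)$ iterations.

If $\sigma>0$, take $\nu=\sqrt K$, following the use of a large global learning rate by Karimireddy et al. (2020). Take $\delta=\min\{c/(S\sqrt\kappa),\,c'\mu KS\epsilon/\sigma^2\}$ for a small constant $c'$, and $h=\delta^2/\mu$. Then $LS^2h\le c^2$, so both noise terms are $\mathcal O(c'\epsilon)$, and
$$T=\mathcal O\left(\Big(KS\sqrt\kappa+\frac{\sigma^2}{\mu S\epsilon}\Big)\log\frac{\Delta_0}\epsilon\right)$$
iterations suffice.

**Remark 2.** For fixed $S$, the order $K\sqrt\kappa\log\frac1\epsilon$ cannot be improved. Under round robin, $\mathbf w_T$ depends on at most $S\lceil T/K\rceil$ sequential gradient evaluations, so Nesterov's worst-case quadratic applies, as in Arjevani, Shamir, and Srebro (2020). Asynchronous mini-batching can reach this order too. Theorem 1 reaches it with stale updates and Polyak's momentum.

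**Remark 3.** Goujaud, Taylor, and Dieuleveut (2023) prove that no constant tuning of exact-gradient MSGD has worst-case asymptotic rate better than $1-\mathcal O(1/\kappa)$ under Assumption 2. With exact gradients, OrLoMo with $K=S=1$ is MSGD. So is its synchronous counterpart PRSGDm (Yu, Jin, and Yang 2019), for every $K$ and $S$, because all workers follow the same trajectory. For fixed $S$, Theorem 1 therefore separates OrLoMo from PRSGDm by a factor of order $\sqrt\kappa$.

**Remark 4.** When $a_r=1$ and $\rho_r=0$, Lemma 2(3) requires the mean of $b_i$ to exceed $1/2$. This agrees with the half-step threshold of Pasechnyuk-Vilensky and Takáč (2026) for stationary methods without delays. Local momentum raises the mean of $b_i$ in a regular job to $(S+1)/2$. The surplus absorbs the deficits $\rho_r$ caused by arbitrary delays.

**Remark 5.** If $\sigma=0$, Theorem 1 also holds for $S=2$ under arbitrary delays, after deleting the cap $2/(K-1)$ from Algorithm 1.

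### Lower Bound for Delay Penalties

A *delay penalty* is a rule $\eta_t=\varphi(\tau_t)$, where $\varphi\ge0$ is nonincreasing and nonconstant and $\varphi(K-1)>0$. Rule (3) is an example.

**Theorem 2.** *Fix $K\ge2$, $S\ge1$ and a delay penalty $\varphi$. There are $\bar\tau,C_0,C_1,\kappa_0$, depending only on $K,S,\varphi$, such that the following holds for $\kappa\ge\kappa_0$, $\gamma>0$ and $\beta\in[0,1)$. Run OrLoMo with exact gradients on $F(w)=\lambda w^2/2$ from $w_0=1$, on schedules in which every job has delay at most $\bar\tau$.*

1. *If $\gamma L>C_0(1-\beta)^2$, the iterates are unbounded for some $\lambda\in[\mu,L]$ and some such schedule.*
2. *If $\gamma L\le C_0(1-\beta)^2$ and $\lambda=\mu$, then $w_T\ge(1-C_1/\kappa)^T$ for every $T$ and every such schedule.*

*For rule (3), one can take $\bar\tau=2K+1$.*

**Remark 6.** Let $K\ge2$ and $KS\ge3$. Rule (3) is constant on delays up to $2K$, so it accelerates there by Theorem 1. By Theorem 2, allowing delay $2K+1$ removes acceleration for every $\gamma$ and $\beta$. The penalty is the cause, since a constant global learning rate still accelerates on these schedules. Theorem 2 also shows that the factor $(1-\beta)^2$ in the step-size condition of Shi, Wang, and Li (2026) is necessary.

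The proof uses parametric resonance, which Banman et al. (2022) identified in MSGD under covariate shift. Here the objective is fixed and the schedule drives the resonance.

## Conclusion

With a budgeted global learning rate and three or more local iterations, OrLoMo accelerates under arbitrary delays. With a fixed delay penalty, it does not. We leave open $KS=2$ under bounded delays, $S=1$ under arbitrary delays, and linear speedup for $S=2$ under arbitrary delays. The constants are not optimized, and BuOrLoMo has not been evaluated experimentally.

## Appendix

### Convergence Analysis

We begin with two estimates. Order the gradients job by job, by increasing job index, and within a job by local step. Each $\mathbf y_i$ is determined by earlier gradients, so the $\mathbf g_i-\bar{\mathbf g}_i$ are martingale differences. The weights are deterministic, and $\omega_i\le4/(KS)$ by Lemma 2. Hence, for a fixed set $I$ with $\sum_I\omega_i\le A$ and deterministic $|d_i|\le B$,
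$$\mathbb E\Big\|\sum_I\omega_id_i(\mathbf g_i-\bar{\mathbf g}_i)\Big\|^2\le4AB^2\zeta^2,\qquad
\Big\|\sum_I\omega_id_i\bar{\mathbf g}_i\Big\|^2\le AB^2\sum_I\omega_i\|\bar{\mathbf g}_i\|^2.\tag{5}$$
Also, $\psi'(x)=\beta^x\delta^{-1}\log(1/\beta)$, so $S\delta\le c$ gives
$$|\psi(x)-x|\le CS\delta|x|\le|x|/2\qquad\text{for }|x|\le2S.\tag{6}$$

**Proof of Lemma 1.** Consider a job with index $j$ received before iteration $t$ with learning rate $\eta$. Let $n=e(t)-\lceil j/K\rceil$. It contributes $\eta\beta^n\Delta\mathbf u$ to $\mathbf u_t$ and $-\eta(\Delta\mathbf w+\beta\psi(n)\Delta\mathbf u)$ to $\mathbf w_t$. Indeed, this holds on arrival by (2), and each momentum step replaces $n$ by $n+1$.

By (1), the coefficient of its $s$-th gradient in $\mathbf w_t$ is $-\eta\gamma\psi(S-s+n)$. Finally, $\eta\gamma=h\omega_i$, and $\lceil j/K\rceil-e(j)$ equals $1$ for boundary jobs and $0$ for regular jobs. ∎

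**Proof of Lemma 2.** *Setting A.* For $r\ge1$, let $t_r=(r-1)K+2$ be the first index of epoch $r$. We claim that
$$\Omega_{t_{r+2}}\ge r+1\qquad(r\ge0).\tag{7}$$
A regular arrival of epoch at least $r$ either increases $\Omega$ by $2/(K-1)$ or leaves $\Omega\ge r+1$. At least $K$ of the first $t_2=K+2$ arrivals are regular, which proves (7) for $r=0$.

For $r\ge1$, consider the $2K$ iterations $t_r,\dots,t_{r+2}-1$. When they begin, $K$ jobs are outstanding, and one of them has index $t_r$. So at most $K-1$ arrivals belong to epochs before $r$. At most two further arrivals are boundary jobs, those of epochs $r$ and $r+1$. At least $K-1$ arrivals are therefore regular with epoch at least $r$. Since $\Omega_{t_r}\ge r-1$, trivially for $r=1$ and by induction otherwise, (7) follows.

By (7), a job of epoch $r$ with positive weight arrives before iteration $t_{r+2}$, so its delay is at most $2K$. Since $2/(K-1)\le4/K$, item 1 holds.

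Let $M_r=\sum_{r'<r}a_{r'}$ and $\rho_r=r-M_r$, so $\rho_0=0$. Let $r\ge1$. The last job of epoch below $r$ to receive positive weight leaves $\Omega\le r$, which gives $M_r\le r$. All jobs received before iteration $t_r$ have epoch below $r$, which gives $M_r\ge\Omega_{t_r}\ge r-1$. This proves item 2.

Only regular jobs have positive weight, so the weighted mean of $b_i$ is $(S+1)/2$ whenever $a_r>0$. Moreover,
$$\rho_{r+1}+\frac{a_r}2=\frac{1+\rho_r+\rho_{r+1}}2\le\frac32.$$
Item 3 follows because $(S-2)/2\ge S/12$ for $S\ge3$.

*Setting B.* Item 1 is immediate. We have $a_0=1+1/K$ and $a_r=1$ for $r\ge1$, so we take $\rho_0=1/K$ and $\rho_r=0$ for $r\ge1$. Every epoch contains exactly one boundary job. The weighted mean of $b_i-\rho_{r+1}-a_r/2$ is thus $\frac S2-\frac1K$ for $r\ge1$. For $r=0$ it is $\frac S2-\frac1{K+1}-\frac1{2K}$, which is no larger.

The quantity $\frac1{K+1}+\frac1{2K}$ equals $1$ for $K=1$, equals $\frac7{12}$ for $K=2$, and is at most $\frac5{12}$ for $K\ge3$. It is therefore at most $5S/12$ whenever $KS\ge3$. ∎

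**Proof of Lemma 3.** The first identity is (1) with $y=1+\rho_r$. Since $(r+1)-\rho_{r+1}=r-\rho_r+a_r$, passing from $r$ to $r+1$ adds $a_r$ to the exponent of each gradient with $r_i<r$. Each gradient with $r_i=r$ enters with exponent $b_i-\rho_{r+1}$. The other two identities follow from (1) and $\beta^{b_i-\rho_{r+1}}=1-\delta c_i$. ∎

**Proof of Lemma 4.** Let $r=e(t)$. By Lemma 1, $\mathbf w_t-\mathbf p_r$ involves only received jobs of epoch $r$ and unreceived jobs of earlier epochs. An unreceived job of positive weight has index at least $t-qK$, and hence epoch at least $r-q$. The terms involved have total weight at most $2(q+1)$, and their coefficients $\psi(b_i+r-r_i)$ lie in $[0,S+q]$. The first bound follows from (5).

Within a job with index $j$, the $s$-th query point is $\mathbf w_j-\gamma\sum_{s'<s}\psi(s-s')\mathbf g_{s'}$. Its mean squared distance from $\mathbf w_j$ is at most
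$$2\gamma^2S^3\Big(\sigma^2+\sum_{s'=0}^{S-1}\mathbb E\|\bar{\mathbf g}_{s'}\|^2\Big).$$
Multiply by $\omega_i$, sum over epoch $r$ and substitute $\gamma=h/(\nu S)$. The result is at most $2h^2(S^2H_r+2S\sigma^2)/\nu^2$. Together with the first bound and $\nu\ge1$, this proves the second. ∎

**Proof of Lemma 5.** If $a_r=0$, then $\Phi_{r+1}=\Phi_r$ and $H_r=0$. Assume $a_r>0$. We drop the subscript $r$ and mark epoch $r+1$ by a superscript $+$.

Put $\alpha=\delta/2$ and $\ell=\psi(1+\rho_r)\in[1,2]$. Let $\bar{\mathbf m},\bar{\mathbf n}$ be $\mathbf m,\mathbf n$ with each $\mathbf g_i$ replaced by $\bar{\mathbf g}_i$. The vectors $\mathbf x,\mathbf v,\mathbf p,\mathbf z$ depend only on earlier epochs. So in expected inner products with them, $\mathbf m,\mathbf n$ may be replaced by $\bar{\mathbf m},\bar{\mathbf n}$. Strong convexity and $\delta^2\le h\mu$ give
$$\alpha^2\|\mathbf x-\mathbf w^*\|^2\le\tfrac h2\big(F(\mathbf x)-F^*\big),\qquad\text{and hence}\qquad\mathbb E\|\mathbf v\|^2\le4h\Phi.\tag{8}$$

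*The function value.* Let $\theta=\psi(a)/\ell$. Since $a\le1+\rho_r$, we have $\theta\le1$, and (6) gives $\theta\ge a/4$. By Lemma 3, $\mathbf x^+=(1-\theta)\mathbf x+\theta(\mathbf p-\mathbf n/\theta)$. Convexity and smoothness give
$$F(\mathbf x^+)\le F(\mathbf x)+\theta\big(F(\mathbf p)-F(\mathbf x)\big)-\langle\nabla F(\mathbf p),\mathbf n\rangle+\frac{2L}a\|\mathbf n\|^2.\tag{9}$$
As in Devolder, Glineur, and Nesterov (2014), smoothness and convexity at $\mathbf y_i$ give, for every $\mathbf w$,
$$F(\mathbf p)-F(\mathbf w)\le\langle\bar{\mathbf g}_i,\mathbf p-\mathbf w\rangle+\tfrac L2\|\mathbf y_i-\mathbf p\|^2.$$
Add this inequality at $\mathbf w=\mathbf x$ with multiplier $\omega_i(1/\ell-\alpha)$ and at $\mathbf w=\mathbf w^*$ with multiplier $\omega_i\alpha$. Sum over the epoch and use $\mathbf p=\mathbf x+\ell\mathbf v$:
$$\frac a\ell\big(F(\mathbf p)-F(\mathbf x)\big)+\alpha a\big(F(\mathbf x)-F^*\big)\le\langle\bar{\mathbf m},\mathbf z\rangle+\frac L2\sum_{r_i=r}\omega_i\|\mathbf y_i-\mathbf p\|^2.\tag{10}$$

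*The quadratic term.* By Lemma 3, $\mathbf z^+=\mathbf z'-h\mathbf m+\alpha\mathbf n$, where
$$\mathbf z'=\mathbf z-\alpha\psi(a)\mathbf v=\big(1-\alpha\psi(a)\big)\mathbf z+\alpha\psi(a)\cdot\alpha(\mathbf x-\mathbf w^*).$$
Convexity of the squared norm and (8) give
$$\frac{\|\mathbf z'\|^2}{2h}\le\big(1-\alpha\psi(a)\big)\frac{\|\mathbf z\|^2}{2h}+\frac{\alpha\psi(a)}4\big(F(\mathbf x)-F^*\big).\tag{11}$$

*Combination.* Multiply (10) by $\psi(a)/a\le2$ and insert it into (9). Expand $\|\mathbf z^+\|^2$ and use (11). Since $\frac34\alpha\psi(a)\ge\frac3{16}\delta a$, we obtain
$$\Phi^+\le\big(1-\tfrac3{16}\delta a\big)\Phi+LD+R_1+R_2+R_3+R_4,$$
where
$$R_1=\mathbb E\Big[\Big(\frac{\psi(a)}a-1\Big)\langle\bar{\mathbf m},\mathbf z\rangle+\alpha\psi(a)\langle\bar{\mathbf m},\mathbf v\rangle+\frac\alpha h\langle\mathbf z',\bar{\mathbf n}\rangle\Big],$$
$$R_2=\frac{\mathbb E\|h\mathbf m-\alpha\mathbf n\|^2}{2h},\qquad R_3=\frac{2L}a\mathbb E\|\mathbf n\|^2,\qquad R_4=-\mathbb E\langle\nabla F(\mathbf p),\bar{\mathbf n}\rangle.$$

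By (6), $|c_i|\le2S$. Using (5), (6), (8) and the Cauchy–Schwarz inequality,
$$R_1\le C\delta S\sqrt{h\Phi\cdot aH}\le\frac{\delta a}{16}\Phi+C\delta S^2hH.$$
Using $\|\mathbf a+\mathbf b\|^2\le1.01\|\mathbf a\|^2+101\|\mathbf b\|^2$, (5) and $a\le2$,
$$R_2\le1.01(1+S\delta)^2\frac a2hH+Ch\zeta^2\le\Big(\frac a2+0.02\Big)hH+Ch\zeta^2,\qquad R_3\le CLh^2S^2(H+\zeta^2).$$

For $R_4$, let $\bar c=a^{-1}\sum\omega_ic_i$, $\mathbf G=\nabla F(\mathbf p)$ and $\mathbf f_i=\bar{\mathbf g}_i-\mathbf G$. Then $\|\mathbf f_i\|\le L\|\mathbf y_i-\mathbf p\|$, and
$$\sum\omega_ic_i\langle\mathbf G,\bar{\mathbf g}_i\rangle=\bar c\sum\omega_i\|\bar{\mathbf g}_i\|^2+\sum\omega_i\big\langle c_i\mathbf G-\bar c(\mathbf G+\bar{\mathbf g}_i),\mathbf f_i\big\rangle.$$
The last sum is at most $CS\sum\omega_i(\|\bar{\mathbf g}_i\|+\|\mathbf f_i\|)\|\mathbf f_i\|$ in absolute value. By Young's inequality, this bound has expectation at most $0.01SH+CSL^2D$. Since $LSh\le1$,
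$$R_4\le-(\bar c-0.01S)hH+CLD.$$

Finally, Lemma 2(3) and (6) give $\bar c\ge a/2+S/12-C\delta S^2$. By (4), the total coefficient of $hSH$ is at most $-\frac1{12}+0.03+Cc$, which is below $-\frac1{20}$ for small $c$. ∎

**Proof of Theorem 1.** Put
$$N=h\zeta^2+LSh^2\sigma^2\Big(\frac1K+\frac1{\nu^2}\Big),\qquad\Lambda_r=\exp\Big(\frac\delta8\sum_{r'<r}a_{r'}\Big).$$
By Lemma 2(2), $\Lambda_r$ is within a factor $2$ of $e^{\delta r/8}$. Also, $\Lambda_{r+1}(1-\delta a_r/8)\le\Lambda_r$. Multiply Lemma 5 by $\Lambda_{r+1}$, insert Lemma 4 and sum over $r\le R$:
$$\Lambda_{R+1}\Phi_{R+1}+\Big(\frac1{20}-CLSh\Big)hS\sum_{r=0}^R\Lambda_{r+1}H_r\le\Phi_0+CN\sum_{r=0}^R\Lambda_{r+1}.$$
The factor in parentheses is at least $1/40$ for small $c$. Since $\mathbf v_0=\mathbf 0$, (8) gives $\Phi_0\le\frac54\Delta_0$. Therefore, for every $r\ge0$,
$$\Phi_r+hSH_r\le C\big(e^{-\delta r/8}\Delta_0+N/\delta\big).\tag{12}$$

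Let $r=e(T)\ge T/K-1$. Smoothness and $\|\nabla F\|^2\le2L(F-F^*)$ give
$$F(\mathbf w_T)-F^*\le2\big(F(\mathbf x_r)-F^*\big)+L\|\mathbf w_T-\mathbf x_r\|^2.$$
Moreover, $\|\mathbf w_T-\mathbf x_r\|^2\le2\|\mathbf w_T-\mathbf p_r\|^2+8\|\mathbf v_r\|^2$. By Lemma 4, (8) and (4),
$$\mathbb EF(\mathbf w_T)-F^*\le C\Big(\Phi_r+hS\sum_{r'=r-q}^rH_{r'}+N\Big).$$
The theorem follows from (12). ∎

**Proof of Remark 5.** The bound $4/K$ on the weights is used only in the noise estimate in (5), so it is unnecessary when $\sigma=0$. The proofs of (7), the delay bound and Lemma 2(2) remain valid without the cap.

Suppose $a_r>0$. Then a job of epoch $r$ raises $\Omega$ to exactly $r+1$. No job of a later epoch has had positive weight before it, since otherwise $\Omega\ge r+2$. Thus $\rho_{r+1}=0$, and Lemma 2(3) holds because $(S+1)/2-1\ge S/12$ for $S\ge2$. ∎

### Lower Bound for Delay Penalties

Here constants depend only on $K$, $S$ and $\varphi$. Let $\hat\gamma=\gamma\lambda$. A job with index $j$ returns $\Delta w=Pw_j$ and $\Delta u=Qw_j$.

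By induction on the local step, $P$ and $Q$ are polynomials in $\hat\gamma$ of degree $S$, with zero constant term and leading coefficient $(-1)^{S-1}$. Their coefficients are bounded uniformly in $\beta\in[0,1)$, and $Q=\psi(S)\hat\gamma+\mathcal O(\hat\gamma^2)$ as $\hat\gamma\to0$.

We build schedules from blocks. In block $B_m$, worker $0$ reports $m$ times, and then workers $1,\dots,K-1$ report once each. After any preceding block, the delays in $B_m$ are $K-1$ once, $0$ a total of $m-1$ times, and $m+K-2$ a total of $K-1$ times. Its mean learning rate is
$$\bar\eta_m=\frac{\varphi(K-1)+(m-1)\varphi(0)+(K-1)\varphi(m+K-2)}{m+K-1}.$$

Some $m\ge2$ has $\bar\eta_m\ne\bar\eta_1=\varphi(K-1)$. Otherwise, letting $m\to\infty$ gives $\varphi(0)=\varphi(K-1)$. It then follows that $\varphi(m+K-2)=\varphi(K-1)$ for all $m$, and monotonicity makes $\varphi$ constant.

Fix such an $m$ and let $\bar\tau=m+K-2$. For rule (3), $m=K+3$ works and gives $\bar\tau=2K+1$.

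**Lemma 6.** *Let $\chi=\sqrt{S\hat\gamma}$. There is $\chi_0\in(0,1)$ such that, if $\chi\le\chi_0$ and $\delta\le\chi_0\chi$, the iterates are unbounded on some concatenation of $B_1$ and $B_m$.*

**Proof.** Let $X_t=(w_t,u_t/\chi)$. Since $P,Q=\mathcal O(\chi^2)$ and the delays are bounded, (2) gives
$$\|X_{t+1}-X_t\|\le C\chi\big(\|X_t\|+\|X_{j_t}\|\big).$$
For small $\chi_0$, induction on $t$ yields $\|X_{j_t}\|\le2\|X_t\|$ and $\|X_{t+1}-X_t\|\le3C\chi\|X_t\|$. Thus $X_t\ne0$, and its relative change over a bounded number of iterations is $\mathcal O(\chi)$.

Let $n=m+K-1$. A *stage* is either $n$ copies of $B_1$ or $K$ copies of $B_m$. It has $nK$ iterations and exactly $n$ momentum steps. After the first stage, which we choose arbitrarily, the two types have distinct total learning rates $W_1>W_2>0$.

Since $Q=\chi^2(1+\mathcal O(\chi))$, a stage with total learning rate $W$ maps $X=(x,y)$ to
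$$x^+=x-\chi ny+\mathcal O(\chi^2)\|X\|,\qquad y^+=y+\chi Wx+\mathcal O(\chi^2+\delta)\|X\|.$$
Choose $W=W_1$ if $xy\ge0$, and $W=W_2$ otherwise. The problem is deterministic, so this defines a fixed schedule.

Let $\bar W=(W_1+W_2)/2$, and write $\sqrt{\bar W}x=R\cos\vartheta$ and $\sqrt ny=R\sin\vartheta$. Since $\chi^2+\delta\le2\chi_0\chi$,
$$(R^+)^2-R^2=2\chi nxy(W-\bar W)+\mathcal O(\chi_0\chi)R^2,$$
$$\vartheta^+-\vartheta=\chi\sqrt{n\bar W}\,\frac{Wx^2+ny^2}{R^2}+\mathcal O(\chi_0\chi).$$
Hence there are $c_1,c_2>0$, independent of small $\chi_0$, with
$$\log R^+-\log R\ge\chi\big(c_1|\sin2\vartheta|-C\chi_0\big),\qquad c_1\chi\le\vartheta^+-\vartheta\le c_2\chi.$$

In any $\lceil2\pi/(c_1\chi)\rceil$ consecutive stages, $\vartheta$ makes a full turn. So $|\sin2\vartheta|\ge\frac12$ in at least $1/(c_2\chi)$ of them. Over these stages, $\log R$ increases by at least $c_1/(2c_2)-C\chi_0$, which is positive for small $\chi_0$. Thus $X_t$ is unbounded. Since $\beta<1$, boundedness of $w_t$ would imply boundedness of $u_t$, so $w_t$ is unbounded. ∎

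**Lemma 7.** *There is $\gamma_1$ such that, if $\hat\gamma\ge\gamma_1$, the iterates are unbounded under round robin for every $\beta$.*

**Proof.** Let $\eta=\varphi(K-1)$. For large $\hat\gamma$, we have $\eta|P|>14K$ and $p:=Q/P\in[\frac12,2]$. Suppose that $M=\sup_t|w_t|<\infty$. For $t\ge K$, put $A_t=\eta Pw_{t-K+1}$.

At an iteration $t\ge K$ without a momentum step, $w_{t+1}-w_t=-(1+\beta\psi(n_t)p)A_t$. Hence $|A_t|\le2M$ and $|u_{t+1}-u_t|\le4M$.

At an iteration $t\ge K$ with a momentum step, $n_t=1$. Therefore
$$w_{t+1}-w_t=-\beta u_t-(1+\beta p)A_t,\qquad u_{t+1}=\frac{\beta u_t-\beta p\,(w_{t+1}-w_t)}{1+\beta p}.$$
It follows that $|u_{t+K}|\le\frac23|u_t|+4KM$ for such $t$.

The first iteration gives $\varphi(0)|P|\le2M$. So each initial job adds at most $4M$ to $|u|$, and $|u_{K+1}|\le4(K+1)M$. By induction, $|u_t|\le12KM$ at all momentum steps with $t\ge K$. Hence $|A_t|\le14KM$ for every $t\ge K$.

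We have shown that $\eta|P||w_j|\le14KM$ for all $j\ge0$. Taking the supremum over $j$ contradicts $\eta|P|>14K$. ∎

**Proof of Theorem 2.** *Item 1.* Suppose the iterates are bounded for all $\lambda\in[\mu,L]$ and all the schedules considered. Lemma 7 gives $\gamma L<\gamma_1$. For $\kappa\ge S\gamma_1/\chi_0^2$, the number $\lambda=\min\{L,\chi_0^2/(S\gamma)\}$ then lies in $[\mu,L]$. Lemma 6 forces
$$\delta^2>\chi_0^2\min\{S\gamma L,\chi_0^2\}\ge\chi_0^2\min\{S,\chi_0^2/\gamma_1\}\,\gamma L.$$
This proves item 1 with $C_0^{-1}=\chi_0^2\min\{S,\chi_0^2/\gamma_1\}$.

*Item 2.* For large $\kappa$, we have $\hat\gamma=\gamma\mu\le C_0\delta^2/\kappa\le1$. So $\varphi(0)\max\{|P|,|Q|\}\le C_2\hat\gamma$ for a constant $C_2$. Put
$$B=C_2(2K+2^{\bar\tau}),\qquad\varrho=1-B\hat\gamma/\delta\ge1-BC_0\delta/\kappa.$$
For large $\kappa$, we have $\varrho\ge1-\delta/(2K)\ge\frac12$, and so $\varrho^K\ge1-\delta/2$.

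We prove $w_{t+1}\ge\varrho w_t>0$ by induction. The hypothesis gives $0<w_j\le\varrho^{-(t-j)}w_t$ for $j\le t$. At most $K$ jobs carry the factor $\beta^n$ in $u_t$, and each of them has $t-j\le(n+1)K$. Thus
$$|u_t|\le C_2\hat\gamma Kw_t\sum_{n\ge0}\frac{\beta^n}{(1-\delta/2)^{n+1}}=\frac{2KC_2\hat\gamma}\delta w_t.$$
Since $1+\beta\psi(n_t)\le1/\delta$, the job received at iteration $t$ moves the parameter by at most $2^{\bar\tau}C_2\hat\gamma w_t/\delta$. Hence $|w_{t+1}-w_t|\le(1-\varrho)w_t$, which completes the induction. Item 2 follows with $C_1=BC_0$. ∎
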